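\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ccap}{\mathsf{cap}}
\newcommand{\bF}{\overline{F}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\fin}{\operatorname{in}}
\newcommand{\fout}{\operatorname{out}}

\begin{document}
\title{\textbf{The capacity of large dynamical storage systems at every rate, with aging nodes and with memory}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study functional repair in storage networks whose nodes fail independently at random, whose repair decisions may depend on the past, and whose bandwidth is constrained on average. We find the capacity in the limit of many nodes as the max-min cut of a deterministic network. The formula holds for every positive limiting rate $k/n$ and any finite number of clusters, each with its own storage, bandwidth, and lifetime distribution of finite mean. For identical nodes we derive an exact criterion for the tradeoff of regenerating codes to be optimal. It is optimal at all rates if and only if lifetimes are exponential. For Weibull lifetimes of shape greater than one, it is beaten wherever bandwidth limits it. For identical nodes with exponential lifetimes, we also find the limiting tradeoff in closed form when the data collector knows the failure history and chooses its $k$ nodes. At rates between $1/2$ and $1$, this choice halves the bandwidth needed for asymptotically minimum storage.
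\end{abstract}

\section{Introduction}

The tradeoff between storage and repair bandwidth was found by Dimakis et al.\ \cite{Dim}. Suppose that each of $n$ nodes stores $\alpha$ units, a repair downloads $\gamma$ units from the other nodes, and any $k$ nodes recover the file. As $n\to\infty$ and $k/n\to\kappa$, the largest file size per node tends to
\begin{equation}\label{eq:C0}
C_0(\kappa)=\int_0^\kappa\min\{\alpha,\gamma(1-u)\}\,du .
\end{equation}
The theory has since been extended to unequal costs and nodes \cite{AKG,Ern}, clusters \cite{Sohn}, and helper selection \cite{AW}, and there are recent optimal codes whose helpers perform no computation \cite{GS}. All these works provision the network for the worst sequence of failures.

Elishco and Barg \cite{EB} proposed to take the failures random and to constrain only the time average of what each node transmits. For Poisson failures, large storage, and two clusters with different bandwidths, they gave lower bounds that exceed the static capacity, and an upper bound for a restricted family of protocols. They also gave a lower bound for \emph{networks with memory}, in which the data collector chooses its nodes knowing the failure history. The capacity remained unknown in both models. Among their open problems are the optimal assignment of downloads, more than two clusters, and nodes that are less likely to fail for some time after a repair. Random failures were also studied by Luby \cite{Luby}, who found the optimal repair traffic for Poisson failures as the storage overhead tends to zero. His repairer may write to any node at any time, and recovery from $k$ nodes is not required.

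In this work we determine the capacity of large dynamical networks under causal repair (Theorem~\ref{thm:main}). The result holds at every rate $0<\kappa\le1$, for any finite number of clusters and for arbitrary lifetime distributions of finite mean. It shows that almost all of the history is irrelevant: apart from rare corrections, a download needs to depend only on the clusters of the two nodes and the age of the helper.

The formula has consequences even when all nodes are identical, a case in which neither dynamics nor memory gave a gain in \cite{EB}. First, \eqref{eq:C0} is the capacity at all rates only for exponential lifetimes. Whether it can be beaten at a given rate is decided by an autocorrelation property of the survival function (Theorem~\ref{thm:crit}). Second, at $\kappa=1$ we obtain the whole tradeoff for nodes that have a failure-free period followed by a constant failure rate (Theorem~\ref{thm:high}). Third, for exponential lifetimes the limiting capacity with memory is $\min\{\kappa\alpha,C_0(1)\}$ (Theorem~\ref{thm:mem}).

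Section~\ref{sec:model} defines the model and the limiting network, and Section~\ref{sec:main} proves the capacity theorem. Aging is treated in Section~\ref{sec:aging} and memory in Section~\ref{sec:mem}. Cuts in information flow graphs are taken from \cite{Dim}, and the idea of averaging cuts over random failures appears in \cite{EB,Luby}. Our passage from cuts to codes over a fixed field follows the approach of Wu \cite{Wu}.

\section{Model Definition}\label{sec:model}

\subsection{Evolution of the network}
There are $n$ nodes in a fixed finite number of clusters. Cluster $i$ has $\rho_in$ nodes, where $\rho_i>0$ is rational and $n$ runs over values that make these numbers integers. A node of cluster $i$ has storage $\alpha_i\in(0,\infty)$, bandwidth $\beta_i\in(0,\infty)$, and lifetime $L_i>0$ with law $F_i$ and mean $\mu_i<\infty$. We put $\bF_i(a)=\Pr(L_i>a)$ and $\lambda_i=\rho_i/\mu_i$.

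A failed node is replaced at once. The failure times of the nodes are independent stationary renewal processes on $\R$, so almost surely no two coincide. A node between two consecutive failures is called an \emph{incarnation}. Its \emph{type} $\omega=(i,t,\ell)$ lists its cluster, birth time, and lifetime. It is alive during $[t,d(\omega))$, where $d(\omega)=t+\ell$. The \emph{history} at time $t$ consists of the failures up to $t$ and of any coins tossed by the repair protocol, independently of the failures.

\subsection{Data retrieval and network capacity}
The file is uniform on a finite set and independent of the history. Sizes are logarithms of alphabet sizes, in a base that the scheme may choose. The file size is $B=nM$.

At time $0$ the nodes store arbitrary functions of the file. When an incarnation $v$ is born at time $t>0$, each of the other $n-1$ live incarnations $u$ (the \emph{helpers}) sends it a function of its content, of size at most $h_v(u)$. Then $v$ stores a function of these messages. The content of an incarnation $v$ of cluster $i$ has size at most $\alpha_v=\alpha_i$. The weights $h_v(u)$ and all the functions may depend on the history at time $t$, but not on the future.

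\begin{definition}
For $1\le k\le n-1$, the \textbf{capacity} per node $\ccap(n,k)$ is the supremum of $M$ over schemes with the following properties. Almost surely, at all times $t\ge0$, the contents of any $k$ nodes together with the history determine the file. Further, each node of cluster $i$ satisfies
\[
\limsup_{T\to\infty}\frac1T\,\E[\text{total weight sent by the node during }(0,T]]\le\beta_i .
\]
\end{definition}

Thus we count bandwidth per unit of time, whereas \cite{EB} counts it per failure. We also make causality an explicit requirement.

A \emph{cut} is a pair $P\subseteq Q$ of finite sets of incarnations, where the members of $Q$ die after time $0$ and the members of $P$ are born after time $0$. Its weight is
\[
w(P,Q)=\sum_{v\in Q\setminus P}\alpha_v+\sum_{v\in P}\ \sum_{\text{helpers }u\notin Q}h_v(u).
\]
For a set $D$ of incarnations alive at time $t\ge 0$, let $c(D)$ be the least weight of a cut with $D\subseteq Q$. Members born after $t$ can be deleted without increasing the weight, so $c(D)$ is known at time $t$. The next lemma is standard, and its proof is in Appendix~\ref{app:code}.

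\begin{lemma}\label{lem:code}
(a) If $D$ determines the file, then $c(D)\ge B$. This remains true when each weight $h$ is replaced with $\min\{h,B\}$.

(b) Suppose that the weights are chosen causally, and that $B$, the $\alpha_i$ and all the weights are integer multiples of a fixed number. Then there is a causal linear code over a fixed finite field such that every set $D$ of simultaneously live incarnations with $c(D)\ge B$ determines the file.
\end{lemma}

\subsection{The limiting network}
Let $\nu$ be the measure on types that equals $\lambda_i\,dt\,F_i(d\ell)$ on cluster $i$. The expected number of incarnations with types in a set $E$ is $n\nu(E)$. The set $\Omega_s$ of types alive at time $s$ has measure $1$.

A \emph{profile} is a collection $x=(x_{ij})$ of nonnegative measurable functions of age. It instructs a helper of cluster $i$ and age $a$ to send $x_{ij}(a)/n$ to a newcomer of cluster $j$. The profile is \emph{admissible} if
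\begin{equation}\label{eq:adm}
\sum_j\lambda_i\lambda_j\int_0^\infty x_{ij}(a)\bF_i(a)\,da\le\rho_i\beta_i\qquad\text{for all }i .
\end{equation}
For $\omega=(i,t,\ell)$ and $\omega'=(j,t',\ell')$, put $x(\omega,\omega')=x_{ij}(t'-t)$ if $t<t'<t+\ell$, and $x(\omega,\omega')=0$ otherwise. Let $\|x\|=\max_j\sum_i\lambda_i\int|x_{ij}|\bF_i$. Then $\int x(\omega,\omega')\,\nu(d\omega)\le\|x\|$, and $\|x\|$ is bounded over admissible profiles.

\begin{definition}
A \textbf{fluid cut} is a pair of measurable functions $0\le p\le q\le1$ on types with finite \emph{mass} $\int q\,d\nu$. Its \emph{level} is $\int_{\Omega_0}q\,d\nu$, and its weight is
\[
W(x;p,q)=\int\alpha_\omega\,(q-p)\,d\nu+\iint(1-q(\omega))\,p(\omega')\,x(\omega,\omega')\,\nu(d\omega)\nu(d\omega').
\]
Let $C_x(\kappa)$ be the infimum of $W(x;p,q)$ over fluid cuts of level at least $\kappa$, and let
\begin{equation}\label{eq:C}
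C(\kappa)=\sup_{x\text{ admissible}}C_x(\kappa).
\end{equation}
\end{definition}

The function $C_x(\kappa)$ is concave in $x$. By shift invariance the level may be measured at any time, and types born after that time may be discarded.

\begin{lemma}\label{lem:lip}
If $0\le\kappa'<\kappa\le1$, then $0\le C_x(\kappa)-C_x(\kappa')\le\|x\|(\kappa-\kappa')$. In particular, $C$ is continuous.
\end{lemma}
\begin{IEEEproof}
Given a cut of level in $[\kappa',\kappa)$, add to both $p$ and $q$ the multiple of $(1-q)\one_{\Omega_0}$ that raises the level to $\kappa$. The first term of $W$ is unchanged, and the second grows by at most $\|x\|(\kappa-\kappa')$.
\end{IEEEproof}

A \emph{flow} is a function $0\le z(\omega,\omega')\le x(\omega,\omega')$ such that $\fin(\omega)=\int z(\cdot,\omega)\,d\nu$ and $\fout(\omega)=\int z(\omega,\cdot)\,d\nu$ satisfy $\fout(\omega)\le\fin(\omega)\le\alpha_\omega$.

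\begin{lemma}\label{lem:flow}
For every flow and every fluid cut, $W(x;p,q)\ge\int q\,(\fin-\fout)\,d\nu$.
\end{lemma}
\begin{IEEEproof}
The right-hand side equals $\int(q-p)\fin\,d\nu+\iint(p(\omega')-q(\omega))z\,d\nu\,d\nu$, and $p(\omega')-q(\omega)\le(1-q(\omega))p(\omega')$.
\end{IEEEproof}

\section{The Capacity of Large Networks}\label{sec:main}

\begin{theorem}\label{thm:main}
If $n\to\infty$ and $k/n\to\kappa\in(0,1]$, then $\ccap(n,k)\to C(\kappa)$.
\end{theorem}

\subsection{The upper bound}
A fluid cut may use the lifetimes of the incarnations, while the scheme knows only their ages. This lets us reduce an arbitrary scheme to a profile.

\begin{lemma}\label{lem:conv}
Under the assumptions of Theorem~\ref{thm:main}, $\limsup\ccap(n,k)\le C(\kappa)$. Moreover, $M\le C(1)$ for every $n$, even if the file is only required to be recoverable from all $n$ nodes.
\end{lemma}
\begin{IEEEproof}
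Fix $n$ and a scheme, and truncate its weights at $B$. For $T>0$ define measures on ages by
\[
\pi^T_{ij}=\frac1{nT}\,\E\sum_{v}\sum_{u}h_v(u)\,\delta_{a(u,v)} .
\]
Here $v$ runs over the incarnations of cluster $j$ born in $(0,T]$, $u$ runs over the helpers of $v$ in cluster $i$, and $a(u,v)$ is the age of $u$ when $v$ is born. At the failures of one node, the age of another node of cluster $i$ has density $\bF_i/\mu_i$. Hence $\pi^T_{ij}(da)=\lambda_i\lambda_jx^T_{ij}(a)\bF_i(a)\,da$ with $0\le x_{ij}^T\le nB$. Along some sequence $T\to\infty$, the profiles $x^T$ converge weak-$*$ in $L^\infty$ to a profile $x$. It is admissible by the bandwidth constraints.

Let $\delta>0$ and $\kappa_1=\min\{1,\kappa+\delta\}$, and assume that $k\le(\kappa+\delta/2)n$. Take a fluid cut of level at least $\kappa_1$ that vanishes on types born after $0$. Give the incarnations independent uniform marks $\xi_v\in[0,1]$. For $s>0$, put an incarnation $v$ of type $(i,t,\ell)$ in $Q_s$ if $\xi_v<q(i,t-s,\ell)$, and in $P_s$ if $\xi_v<p(i,t-s,\ell)$.

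Since $q$ is integrable, $Q_s$ is finite, and all its members are born after time $0$ with probability tending to $1$ as $s\to\infty$. The number of its members alive at time $s$ is a sum of $n$ independent indicators with mean at least $\kappa_1n$. By Chebyshev's inequality it is less than $k$ with probability at most $1/(\delta^2n)$. Let $w_s$ be given by the formula for $w(P_s,Q_s)$, with $h_v=0$ for $v$ born by time $0$. Lemma~\ref{lem:code}(a) yields
\[
\liminf_{s\to\infty}\E w_s\ge nM\Big(1-\frac1{\delta^2n}\Big).
\]

Condition on the history at the birth of $v$. Then $h_v(u)$ is known, and the lifetimes of $v$ and of a helper $u$ of age $a$ are independent, with laws $F_j$ and $F_i(\cdot\mid L_i>a)$. For $s\le T$, only newcomers born in $(0,T]$ contribute downloads to $w_s$. Extending the integral over $s$ to $\R$ for each of them, we obtain
\[
\frac1{nT}\int_0^T\E w_s\,ds\le\int\alpha_\omega(q-p)\,d\nu+\sum_{i,j}\int I_{ij}\,d\pi^T_{ij}=W(x^T;p,q),
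\]
where
\[
I_{ij}(a)=\int_\R\E\,p(j,t,L_j)\;\E[1-q(i,t-a,L_i)\mid L_i>a]\,dt .
\]
The functions $I_{ij}$ are bounded, so $W(x^T;p,q)\to W(x;p,q)$ along our sequence. The cut was arbitrary, and therefore $M(1-1/(\delta^2n))\le C_x(\kappa_1)\le C(\kappa_1)$. Let $n\to\infty$ and then $\delta\to0$.

For a cut of level $1$, the set $Q_s$ almost surely contains all $n$ incarnations alive at time $s$. This proves the second claim.
\end{IEEEproof}

\subsection{A protocol that attains the capacity}
Call a profile \emph{$\varepsilon$-regular} if its entries are continuous on $[0,\infty)$, eventually constant, and at least $\varepsilon>0$. A \emph{nominal repair} uses the weights $x_{ij}(a)/n$, rounded up to multiples of $n^{-2}$. A \emph{full repair} uses the weight $B$ for every helper. The protocol makes a nominal repair unless this would violate the cut condition for retrieval. We need two lemmas: the first shows that a full repair is safe, and the second will show that it is rarely needed.

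\begin{lemma}\label{lem:full}
Let $v$ replace $v^-$ by a full repair, and suppose that the set $H$ of its helpers has $c(H)\ge B$. If $D\subseteq H$ and $c(D\cup\{v^-\})\ge B$, then $c(D\cup\{v\})\ge B$.
\end{lemma}
\begin{IEEEproof}
Take a cut with $D\cup\{v\}\subseteq Q$ and no member born after $v$. If $v\in P$, then either $H\subseteq Q$ or some helper contributes $B$. If $v\notin P$, replacing $v$ with $v^-$ in $Q$ does not increase the weight.
\end{IEEEproof}

An \emph{age set} at time $t$ consists of the types in $\Omega_t$ whose age is at least $\sigma_i$, where $\sigma_i\in[0,\infty]$ depends on the cluster. For instance, $\Omega_t$ is an age set. We write $v\in E$ if the type of $v$ lies in $E$.

\begin{lemma}\label{lem:transfer}
Let $x$ be $\varepsilon$-regular, $M>0$, $\delta\in(0,1)$, and $K=M/\min\{\min_i\alpha_i,\varepsilon\delta/2\}$. There are $\eta,\eta'>0$ and, for large $n$, events $G_s$, $s\in\eta\mathbb Z$, of probability at least $1-e^{-\eta'n}$, on which the following holds for all positive $t\in(s-\eta,s]$.

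(a) Every age set $E$ at time $t$ contains at least $n(\nu(E)-\delta)$ incarnations.

(b) Suppose that all weights are at least nominal. Let $(P,Q)$ be a cut of weight less than $nM$ whose members are born by time $t$, with at most $(1-\delta)n$ members alive at each time in $[0,t)$. Then there is a fluid cut of mass at most $K+1$ such that $W(x;p,q)\le M+\delta$ and
\[
\int_Eq\,d\nu\ge\frac{|Q\cap E|}n-\delta\qquad\text{for every age set $E$ at time $t$}.
\]
\end{lemma}
\begin{IEEEproof}
Let $X$ be the maximum of the entries of $x$, and let $\zeta\in(0,1)$ be small, to be fixed at the end. Choose $A$ so that the entries of $x$ are constant on $[A,\infty)$ and the types in $\Omega_0$ of age at least $A$ have measure at most $\zeta$. Put $J=\lceil K/\zeta\rceil$ and $T=(J+1)A$. Take $\eta$ with $A/\eta$ an integer.

Partition the types alive at some time in $[s-T,s]$ into finitely many \emph{cells}, according to the cluster and the intervals $((g-1)\eta,g\eta]$, $g\in\mathbb Z$, that contain the birth and the death. All births up to $s-T$ count as one interval, and so do all deaths after $s$. Let $\underline x(\omega,\omega')$ be the infimum of $x$ over the corresponding pair of cells. The entries of $x$ are uniformly continuous, and the types that are born or die within $2\eta$ of a given time have measure $O(\eta)$. So we can take $\eta$ small enough that $3\eta\sum_i\lambda_i\le\zeta$ and
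\begin{equation}\label{eq:grid}
\iint_{\omega'\text{ born in }(s-T+A,s]}(x-\underline x)\,d\nu\,d\nu\le\zeta .
\end{equation}

Let $N_Z$ be the number of incarnations in the cell $Z$, and let $G_s$ be the event $\sum_Z|N_Z/n-\nu(Z)|\le\zeta$. Each $N_Z$ is a sum of i.i.d.\ contributions from the nodes of one cluster. The number of renewals in a bounded interval has a finite exponential moment, so Chernoff's bound gives the stated probability.

Consider a cell that meets an age set $E$ without being contained in it. Its birth or death interval is $(s-\eta,s]$, or its birth interval is a grid interval containing $t-\sigma_i$, or its types are born by $s-T$ and alive at $s$. Such cells have total measure at most $2\zeta$. This proves (a) when $3\zeta\le\delta$.

For (b), replace the weights with $x_{ij}(a)/n$, which does not increase $w(P,Q)$. Every $v\in P$ has at least $\delta n-1\ge\delta n/2$ helpers outside $Q$, so it contributes at least $\varepsilon\delta/2$. Every other member of $Q$ contributes at least $\min_i\alpha_i$. Hence $|Q|\le Kn$.

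Divide $(s-T,s-A]$ into $J$ intervals of length $A$. One of them, say $(s_0-A,s_0]$, contains the births of at most $\zeta n$ members of $Q$. On $G_s$, at most $2\zeta n$ incarnations born by $s_0-A$ are alive at $s_0$. Thus at most $3\zeta n$ members of $Q$ are alive at $s_0$. Delete from $P$ and $Q$ all members born by $s_0$. This raises the weight by at most $3\zeta KXn$, and it removes at most $3\zeta n$ members alive at time $t$.

On each cell, let $p$ and $q$ be the fractions of its incarnations that remain in $P$ and $Q$. Put $p=q=0$ on empty cells and outside the cells. If the measure of each cell $Z$ were $N_Z/n$, then $W(\underline x;p,q)$ would be at most $M+3\zeta KX$. Now change these measures to $\nu(Z)$. The first term of $W$ changes by at most $\zeta\max_i\alpha_i$. In the second term, changing the measure of $\omega$ costs at most $\zeta KX$, and then changing that of $\omega'$ costs at most $\zeta X$. Together with \eqref{eq:grid},
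\[
W(x;p,q)\le M+\zeta\big(4KX+X+\max_i\alpha_i+1\big).
\]
The mass is at most $K+\zeta$, and $\int_Eq\,d\nu\ge|Q\cap E|/n-6\zeta$. A sufficiently small $\zeta$ gives (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:conv}, it remains to achieve each rational $M$ with $0<M<C(\kappa)$. Choose an admissible $x^0$ with $C_{x^0}(\kappa)>M$. After scaling $x^0$ and the $\alpha_i$ down slightly, we may assume that \eqref{eq:adm} is strict and the $\alpha_i$ are rational. By Lemma~\ref{lem:lip}, there is $\delta\in(0,\kappa/3)$ with
\begin{equation}\label{eq:slack}
C_{x^0}(\kappa-3\delta)>M+2\delta .
\end{equation}
Choose $\varepsilon>0$ so that \eqref{eq:adm} is strict for $x^0+\varepsilon$. This fixes $K$ in Lemma~\ref{lem:transfer}. Next choose a continuous, compactly supported profile $y$ with $\|y-x^0\|\le\delta/(K+1)$, close enough to $x^0$ that \eqref{eq:adm} is strict for $x=y+\varepsilon$. The profile $x$ is $\varepsilon$-regular, and $W(x^0;p,q)\le W(x;p,q)+\delta$ for cuts of mass at most $K+1$.

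Let $n$ be large and $k_1=\lfloor(\kappa-\delta)n\rfloor\le k$. We maintain the condition that $c(D)\ge B$ for every set $D$ of $k_1$ live incarnations. To see that it holds at time $0$, apply \eqref{eq:slack} with $p=0$ and with $q$ equal, on $\Omega_0$, to the fraction of each cluster that lies in $D$. This gives $c(D)=\sum_{v\in D}\alpha_v>B$. At each failure, make a nominal repair if it preserves the condition, and a full repair otherwise. By Lemma~\ref{lem:full} the condition holds forever, and Lemma~\ref{lem:code}(b) supplies a code.

Suppose that a nominal repair at time $t\in(s-\eta,s]$ would violate the condition. Then some cut of weight less than $B$ has at least $k_1$ members alive at $t$. It has fewer than $k_1$ live members at each earlier time, because the condition held then. On $G_s$, Lemma~\ref{lem:transfer} gives a fluid cut of level at least $\kappa-3\delta$ with $W(x^0;p,q)\le M+2\delta$, contrary to \eqref{eq:slack}.

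So full repairs in $(s-\eta,s]$ occur only outside $G_s$. By the Cauchy--Schwarz inequality their expected number is $O(ne^{-\eta'n/2})$, and each costs a helper $nM$. Therefore a node of cluster $i$ sends on average at most
\[
\frac1{\mu_i}\sum_j\lambda_j\int x_{ij}\bF_i+O(1/n)+O(n^2e^{-\eta'n/2})
\]
per unit of time. This is less than $\beta_i$ for large $n$.
\end{IEEEproof}

\section{Networks With Aging Nodes}\label{sec:aging}

In this section there is one cluster, and time is scaled so that $\E L=1$. The bandwidth of a node then equals the allowed average download per repair, and we denote it by $\gamma$. A profile is a single function with $\|x\|=\int x\bF\le\gamma$, and a type is a pair $(t,\ell)$.

\subsection{When is the static tradeoff optimal?}
Put $\kappa_0=\max\{0,1-\alpha/\gamma\}$. For $\kappa\le\kappa_0$, the value $C_0(\kappa)=\kappa\alpha$ is limited by storage alone and cannot be improved. For $\kappa>\kappa_0$, let $\Psi_\kappa$ be the set of measurable functions $0\le\psi\le\bF$ on $(0,\infty)$ with $\int\psi=\kappa$. These are the possible age densities of the nodes read by a collector. Let $b_\psi\in(0,\infty]$ be the least $b$ with $\int_b^\infty\psi=\kappa_0$, and put
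\[
R_\psi(a)=\int_0^{b_\psi}\psi(b)\psi(a+b)\,db,\qquad r=\int_0^\infty R_\psi(a)\,da=\frac{\kappa^2-\kappa_0^2}2 .
\]

\begin{theorem}\label{thm:crit}
We have $C(\kappa)\ge C_0(\kappa)$ for all $\kappa\in(0,1]$. For $\kappa_0<\kappa<1$, equality holds if and only if $r\bF$ lies in the closed convex hull of $\{R_\psi:\psi\in\Psi_\kappa\}$ in $L^1(0,\infty)$.
\end{theorem}

The main step is an estimate of all cuts for a perturbation of the uniform profile.

\begin{lemma}\label{lem:pert}
The constant profile $x=\gamma$ satisfies $C_x\ge C_0$. Further, let $\kappa_0<\kappa<1$, and let $y$ satisfy $|y|\le1$, $\int y\bF=0$, and $\int yR_\psi\le-\Delta$ for all $\psi\in\Psi_\kappa$. Then for $0\le\varepsilon\le(1-\kappa)/6$,
\[
C(\kappa)\ge C_0(\kappa)+\gamma\varepsilon(\Delta-4\varepsilon).
\]
\end{lemma}
\begin{IEEEproof}
The profile $x=\gamma(1+\varepsilon y)$ is admissible. Take a fluid cut of level at least $\kappa$, and put $q_+(t)=\E q(t,L)$ and $q_-(t)=\E q(t-L,L)$. Then
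\[
S(t):=\int_{\Omega_t}q\,d\nu=\int_{-\infty}^t(q_+-q_-).
\]
Shift time so that $S$ first reaches $\kappa$ at time $0$, and discard the types born later. Let $Y(t)$ be the integral over $\Omega_t$ of $q(\omega)y(a)$, where $a$ is the age of $\omega$ at time $t$. For $\omega'$ born at time $t$ we have $\int(1-q)\,x(\cdot,\omega')\,d\nu=\gamma(1-S(t)-\varepsilon Y(t))$. With $m(u)=\min\{\alpha,\gamma(1-u)\}$, it follows that
\begin{equation}\label{eq:W1}
W(x;p,q)\ge\int_{-\infty}^0q_+\,m(S+\varepsilon Y)\,dt .
\end{equation}
Since $q_+=S'+q_-$,
\begin{equation}\label{eq:W2}
\int_{-\infty}^0q_+\,m(S)\,dt=C_0(\kappa)+\int_{-\infty}^0q_-\,m(S)\,dt .
\end{equation}
Taking $\varepsilon=0$ proves the first claim.

For the second claim, let $e=\int_{-\infty}^0q_-$ be the mass of the cut outside $\Omega_0$. The last integral in \eqref{eq:W2} is at least $\gamma(1-\kappa)e$. Put $\psi(b)=\E[q(-b,L)\one_{L>b}]$, so that $\psi\in\Psi_\kappa$. Define $S^0$ and $Y^0$ as $S$ and $Y$, with $q\one_{\Omega_0}$ in place of $q$. Then $|S-S^0|\le e$ and $|Y-Y^0|\le e$.

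We have $|Y|\le S\le1$, and on $(0,\infty)$ the function $m$ has slope $-\gamma\one_{u>\kappa_0}$. So $m(S+\varepsilon Y)-m(S)$ is at least $-\gamma\varepsilon$. It is also at least
\[
-\gamma\varepsilon\Big(Y^0\one_{S^0>\kappa_0}+e+2\cdot\one_{|S^0-\kappa_0|\le\varepsilon+e}\Big).
\]
The measure $q_+\,dt$ is the sum of $dS^0=\psi(-t)\,dt$ and a nonnegative measure of mass $e$. Use the second estimate on the first part and the first estimate on the second part. Since $\int Y^0\one_{S^0>\kappa_0}\,dS^0=\int yR_\psi\le-\Delta$, we obtain from \eqref{eq:W1} and \eqref{eq:W2} that
\[
W(x;p,q)\ge C_0(\kappa)+\gamma(1-\kappa)e+\gamma\varepsilon\big(\Delta-2e-4(\varepsilon+e)\big).
\]
The coefficient of $e$ is nonnegative, and the lemma follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:crit}]
The inequality is in Lemma~\ref{lem:pert}. Given $\psi\in\Psi_\kappa$, let $q=\psi(b)/\bF(b)$ on the types in $\Omega_0$ of age $b$, let $q=0$ outside $\Omega_0$, and let $p=q\one_{b<b_\psi}$. This cut shows that
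\[
C_x(\kappa)\le\alpha\kappa_0+\|x\|(\kappa-\kappa_0)-\int xR
\]
for $R=R_\psi$. The inequality passes to convex combinations, and by Fatou's lemma to their limits in $L^1$. For $R=r\bF$ its right-hand side is at most $\alpha\kappa_0+\gamma(\kappa-\kappa_0-r)=C_0(\kappa)$. This proves sufficiency, and the argument is also valid for $\kappa=1$.

If $r\bF$ is not in the closed convex hull, the Hahn--Banach theorem gives $y\in L^\infty$ and $\Delta>0$ with $\int yR_\psi\le r\int y\bF-\Delta$ for all $\psi$. Since $\int R_\psi=r\int\bF$, we may subtract a constant from $y$ and rescale to get $\int y\bF=0$ and $|y|\le1$. Now apply Lemma~\ref{lem:pert} with a small $\varepsilon$.
\end{IEEEproof}

\begin{corollary}\label{cor:aging}
Fix $\alpha,\gamma>0$.
\begin{enumerate}
\item If $L$ is exponential, then $C=C_0$. Otherwise $C(\kappa)>C_0(\kappa)$ for all $\kappa$ sufficiently close to $1$, including $\kappa=1$.
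\item Suppose that $\E[L-a\mid L>a]\to0$ as $a$ increases to the end of the support, as is the case for bounded lifetimes and for Weibull lifetimes of shape greater than $1$. Then $C(\kappa)>C_0(\kappa)$ for every $\kappa>\kappa_0$.
\item Suppose that $\alpha\ge\gamma$. There is a critical rate $\kappa^*\in[0,1]$, depending only on $F$, such that $C(\kappa)=C_0(\kappa)$ exactly when $\kappa\le\kappa^*$. If $\Pr(L\le\tau)=0$ for some $\tau>0$, then $\kappa^*=0$. If $F$ is a finite mixture of exponential laws with rates $\theta_{\min}<\dots<\theta_{\max}$, then $2\theta_{\min}/(\theta_{\min}+\theta_{\max})\le\kappa^*<1$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
1) For exponential $L$, the function $\psi(b)=\kappa e^{-b}$ has $R_\psi=r\bF$.

For the converse we use the theorem of Lau and Rao \cite{LR} in the following form. Let $g\ge0$ be locally integrable and satisfy $g(a)=\int g(a+b)\,\pi(db)$ a.e.\ on $[0,\infty)$, where $\pi$ is a nonzero, finite, absolutely continuous measure on $[0,\infty)$. Then $g$ is a.e.\ an exponential function times a function that has every point of the support of $\pi$ as a period.

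At $\kappa=1$, the identity $R_{\bF}=r\bF$ is such an equation, and the support of $\pi$ is an interval. So the identity fails unless $L$ is exponential. When it fails, there is $y$ with $|y|\le1$, $\int y\bF=0$, and $\int yR_{\bF}=-2\Delta<0$. For $\psi\in\Psi_\kappa$ we have $R_\psi\le R_{\bF}$, and the integrals of these functions differ by $(1-\kappa^2)/2$. Hence $\int yR_\psi\le-\Delta$ for $\kappa$ near $1$. Lemma~\ref{lem:pert} then gives $C(\kappa)\ge C_0(\kappa)+\gamma\Delta(1-\kappa)/12$ for $\kappa$ near $1$. This also settles $\kappa=1$, since $C(1)\ge C(\kappa)$ and $C_0(1)-C_0(\kappa)=\gamma(1-\kappa)^2/2$.

2) Every $R$ in the closed convex hull satisfies $R(a)\le\int_a^\infty\bF=\bF(a)\,\E[L-a\mid L>a]$ a.e. The function $r\bF$ violates this on an interval. The case $\kappa=1$ is covered by part 1.

3) Here $\kappa_0=0$, and multiplying $\psi$ by $u\in(0,1)$ multiplies $\kappa$ by $u$ and both $R_\psi$ and $r$ by $u^2$. Together with continuity and part 1, this gives $\kappa^*$.

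Suppose that $\kappa^*>0$. The function $R_\psi(|a|)$ has Fourier transform $|\hat\psi|^2$, so $\bF(|a|)$ also has a nonnegative transform. Being integrable and continuous at $0$, it agrees a.e.\ with a characteristic function \cite[Ch.~I, Cor.~1.26]{SW}. A characteristic function equal to $1$ near $0$ equals $1$ everywhere. Hence $\Pr(L\le\tau)>0$ for all $\tau>0$.

Finally, let $\bF(a)=\sum_jc_je^{-\theta_ja}$ with $c_j>0$. The function $\sum_{i,j}v_iv_j/(\theta_i+\theta_j)-\sum_jc_j\ln v_j$ attains its minimum over positive vectors, and at the minimum $c_j=2v_j\sum_iv_i/(\theta_i+\theta_j)$. Thus $\phi(b)=\sum_jv_je^{-\theta_jb}$ satisfies $\int_0^\infty\phi(b)\phi(a+b)\,db=\bF(a)/2$. Integration in $a$ gives $\int\phi=\sum_iv_i/\theta_i=1$. Consequently $c_j/v_j\ge2\theta_{\min}/(\theta_{\min}+\theta_{\max})$. For $\kappa$ up to this value, $\psi=\kappa\phi$ lies in $\Psi_\kappa$ and $R_\psi=r\bF$. The inequality $\kappa^*<1$ follows from part 1.
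\end{IEEEproof}

\subsection{Explicit tradeoffs at high rate}
The next theorem, proved in Appendix~\ref{app:high}, measures the gain when $k=n-o(n)$. Its first part addresses the question in \cite{EB} about recently repaired nodes.

\begin{theorem}\label{thm:high}
(a) Let $L$ be a constant $\tau\ge0$ plus an exponential variable of rate $\lambda$, where $\tau+1/\lambda=1$. Then
\[
C(1)=\int_0^\infty\bF(b)\min\{\alpha,\gamma(1-e^{-\lambda b})\}\,db .
\]
(b) Let $L$ have a density $f$ that is continuous outside a finite set, and put $\Phi=\int_0^\infty\sqrt{f\bF}$. As $\gamma\to\infty$ with $\alpha$ fixed,
\[
C(1)=\alpha-\frac{\alpha^2}{2\gamma}\big(\Phi^2+o(1)\big).
\]
\end{theorem}

For a numerical example, take $\alpha\ge\gamma$ in part (a). Then $C(1)=\gamma(\tau+e^{-\lambda\tau}/(2\lambda))$, which is about $0.59\gamma$ for $\tau=1/2$ and tends to $\gamma$ as $\tau\to1$. The static value is $\gamma/2$.

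In part (b), the static tradeoff has $1$ in place of $\Phi^2$, in agreement with Luby's law for Poisson failures \cite{Luby}. By the Cauchy--Schwarz inequality, $\Phi<1$ unless $L$ is exponential. For Weibull lifetimes of shapes $2$ and $3$, $\Phi^2$ is about $0.85$ and $0.68$. The profiles used in the proof approximate a multiple of the square root of the hazard rate $f/\bF$. A similar rule is known in inspection scheduling \cite{Keller}.

\section{Networks With Memory}\label{sec:mem}

Now let the collector choose its nodes. We define $\ccap^m(n,k)$ in the same way as $\ccap(n,k)$, except that at each time only \emph{some} set of $k$ nodes, depending on the history, must determine the file. For identical nodes with equal weights, this choice is of no use \cite{EB}. With suitable weights, however, $k$ nodes asymptotically do as well as all $n$, provided that they have room for the file.

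\begin{theorem}\label{thm:mem}
Consider one cluster with exponential lifetimes of mean $1$, storage $\alpha$, and bandwidth $\gamma$. If $n\to\infty$ and $k/n\to\kappa\in(0,1]$, then
\[
\ccap^m(n,k)\to\min\{\kappa\alpha,C_0(1)\},\qquad C_0(1)=\begin{cases}\alpha-\alpha^2/(2\gamma)&\alpha\le\gamma,\\ \gamma/2&\alpha\ge\gamma.\end{cases}
\]
\end{theorem}

For $1/2\le\kappa<1$, the value $\kappa\alpha$ is therefore reached at $\gamma=\alpha/(2(1-\kappa))$. Without memory it requires twice this bandwidth, by Corollary~\ref{cor:aging}.

The scheme repairs along a bipartite graph. Put $g=\max\{\alpha,\gamma\}$ and $\theta=\gamma/g$. Give each incarnation an independent label, which is $1$ or $2$ with probability $\theta/2$ each and $0$ otherwise. We include the label in the type and weight $\nu$ by its probability. Lemmas~\ref{lem:flow} and \ref{lem:transfer} hold with labels in place of clusters, with the same proofs.

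Let $x^0=2g/\theta$ from label $1$ to label $2$ and from label $2$ to label $1$, and let $x^0=0$ otherwise. The average download per repair is $\theta g=\gamma$. Define $\sigma\in(0,\infty]$ by $g(1-e^{-\sigma})=\alpha$. Let $E_t$ be the age set consisting of all live types with label $1$ and the live types with label $2$ of age at least $\sigma$. Then
\[
\alpha\,\nu(E_t)=\alpha\theta(1+e^{-\sigma})/2=C_0(1).
\]

\begin{lemma}\label{lem:bip}
Every fluid cut satisfies $W(x^0;p,q)\ge\alpha\int_{E_t}q\,d\nu$ for every $t$.
\end{lemma}
\begin{IEEEproof}
It suffices to treat $E_0$. First put $z(\omega,\omega')=x^0(\omega,\omega')$ whenever $d(\omega)\le\min\{0,d(\omega'),t'+\sigma\}$, where $t'$ is the birth time of $\omega'$. Consider a type with a nonzero label. If it has lifetime $\ell$ and dies by time $0$, its inflow and outflow both equal $g(1-e^{-\min\{\ell,\sigma\}})$. If it is alive at time $0$ with age $b$, it has inflow $g(1-e^{-\min\{b,\sigma\}})$ and no outflow.

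Next, put $z=x^0$ also from each type in $\Omega_0$ with label $2$ and age less than $\sigma$ to each younger type in $\Omega_0$ with label $1$. Let $z=0$ elsewhere. A type with label $2$ and age $b<\sigma$ now has outflow $g(1-e^{-b})$, which equals its inflow. A type with label $1$ and age $b<\sigma$ receives a further $g(e^{-b}-e^{-\sigma})$, which brings its inflow to $\alpha$. Thus $z$ is a flow with $\fin-\fout=\alpha\one_{E_0}$, and Lemma~\ref{lem:flow} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mem}]
We have $nM\le k\alpha$, and $M\le C(1)=C_0(1)$ by Lemma~\ref{lem:conv} and Corollary~\ref{cor:aging}.

For achievability, we design the scheme for slightly smaller values of $\alpha$ and $\gamma$, which suffices by continuity. We may therefore assume that $\alpha$ is rational and that $x=x^0+\varepsilon$ is strictly within the bandwidth for some $\varepsilon>0$. Put $\kappa'=\min\{\kappa,\nu(E_0)\}$. Take a rational $M\in(0,\alpha\kappa')$ and $\delta>0$ with $\alpha(\kappa'-3\delta)>M+\delta$. Let $n$ be large and $k_1=\lfloor(1-\delta)n\rfloor$. We maintain two conditions:
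\begin{enumerate}
\item every set $D$ of $k_1$ live incarnations has $c(D)\ge B$;
\item some set $D$ of $k$ live incarnations has $c(D)\ge B$.
\end{enumerate}
Both hold at time $0$, and a full repair preserves both by Lemma~\ref{lem:full}. We make a nominal repair whenever it preserves both, and a full repair otherwise.

We claim that on $G_s$, a nominal repair at time $t\in(s-\eta,s]$ always preserves them. Condition 1 held before $t$, so Lemma~\ref{lem:transfer}(b) applies to every cut of weight less than $B$ whose members are born by $t$. By Lemma~\ref{lem:bip}, the resulting fluid cut has
\begin{equation}\label{eq:mem}
\int_{E_t}q\,d\nu\le(M+\delta)/\alpha<\kappa'-3\delta .
\end{equation}
If $Q$ had $k_1$ live members, the level at time $t$ would be at least $1-3\delta$. The integral would then be at least $\nu(E_t)-3\delta$, contrary to \eqref{eq:mem}. This proves condition 1. By Lemma~\ref{lem:transfer}(a), some set $D$ of $k$ live incarnations has at least $(\kappa'-\delta)n$ members in $E_t$. If $D\subseteq Q$, the integral would be at least $\kappa'-2\delta$, again contrary to \eqref{eq:mem}. This proves condition 2.

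The code and the bandwidth estimate are obtained as in the proof of Theorem~\ref{thm:main}.
\end{IEEEproof}

This also settles, for large networks, the fixed-cost model with memory and large storage considered in \cite{EB}.

\begin{corollary}
Suppose that all lifetimes are exponential with mean $1$, that $n\to\infty$ and $k/n\to\kappa\in(0,1]$, and that $\alpha_i\ge\beta_i\max\{1,1/(2\kappa)\}$ for every cluster. Then $\ccap^m(n,k)\to\frac12\sum_i\rho_i\beta_i$.
\end{corollary}
\begin{IEEEproof}
For the lower bound, store a separate part of the file in each cluster by Theorem~\ref{thm:mem}, reading $\lfloor\rho_ik\rfloor$ of its nodes. For the upper bound, use Lemma~\ref{lem:conv} and the cut $p=q=\one_{\Omega_0}$. It has $I_{ij}(a)=\int_0^\infty e^{-b}(1-e^{-b})\,db=1/2$, so its weight is at most $\frac12\sum_i\rho_i\beta_i$ by \eqref{eq:adm}.
\end{IEEEproof}

\section{Concluding Remarks}
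We have reduced the capacity of a large dynamical network to the concave maximization \eqref{eq:C}, and have used it to decide when aging improves the tradeoff of regenerating codes. The results are asymptotic in $n$, and the exact capacity of a fixed finite network remains open. We also do not have a closed form of \eqref{eq:C} for two clusters at a general rate. Finally, our codes are not explicit and use a field of size exponential in $n$, and their rare full repairs would not be available under a strict limit on each download.

\appendix
\subsection{Proof of Lemma~\ref{lem:code}}\label{app:code}
(a) Fix the history. By induction on birth times, the contents of $Q$ are determined by the contents of $Q\setminus P$ and the messages sent to $P$ from outside $Q$. Each message is a function of the file, so its entropy is at most $\min\{h_v(u),B\}$. The claim follows from subadditivity of entropy.

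(b) Measure all sizes in symbols of a field $\mathbb F$, so that they are integers, and let $|\mathbb F|>2^nB$. An incarnation stores linear functionals of the file in $\mathbb F^B$. Let $\rk(D)$ be the rank of the functionals stored in $D$. We maintain $\rk(D)\ge\min\{B,c(D)\}$ for all live sets $D$.

At time $0$ this asks that at most $2^n$ nonzero minors, each of degree at most $B$ in the coefficients, be simultaneously nonzero. The field is large enough for this.

Let $v$ be a newcomer with helper set $H$, and let $D\subseteq H$. Choose $h_v(u)$ vectors from the span stored in each $u\in H$. By Rado's theorem on independent transversals \cite{Rado}, the largest possible rank of these vectors together with the content of $D$ is
\[
\min_{D\subseteq D'\subseteq H}\Big(\rk(D')+\sum_{u\in H\setminus D'}h_v(u)\Big).
\]
By keeping at most $\alpha_v$ of the vectors, we can make $\rk(D\cup\{v\})$ the smaller of this number and $\rk(D)+\alpha_v$. This is at least $\min\{B,c(D\cup\{v\})\}$, because adding $v$ to a cut gives
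\[
c(D\cup\{v\})\le c(D)+\alpha_v,\qquad c(D\cup\{v\})\le c(D')+\sum_{u\in H\setminus D'}h_v(u).
\]
So for each $D$ the required rank is certified by a nonzero polynomial of degree at most $2B$ in the coefficients used by the helpers and the newcomer. The product of these $2^{n-1}$ polynomials has degree less than $|\mathbb F|$, and hence one choice of coefficients works for all $D$.

\subsection{Proof of Theorem~\ref{thm:high}}\label{app:high}
(a) Define $\sigma\in(0,\infty]$ by $\gamma(1-e^{-\lambda\sigma})=\min\{\alpha,\gamma\}$. Take $q=\one_{\Omega_0}$, and let $p$ be its restriction to ages less than $\sigma$. A type of age $b<\sigma$ contributes $\int x(a)(\bF(a)-\bF(a+b))\,da\le\gamma(1-e^{-\lambda b})$, and an older type contributes $\alpha$. This is the upper bound.

For the lower bound, fix $N\ge1$. For $\ell\ge\tau$ put $\vartheta(\ell)=\min\{\ell,\sigma,N(\ell-\tau)\}$ and $G(\ell)=\gamma(1-e^{-\lambda\vartheta(\ell)})$, and put $G(\ell)=0$ for $\ell<\tau$. The function $G$ is nondecreasing and Lipschitz. Let $\overline H(a)=\Pr(\vartheta(L)>a)$, and let $U$ be the renewal measure of $\vartheta(L)$, including its unit atom at $0$. Then $\overline H*U=1$ on $[0,\infty)$. So the profile $x=G'*U$ vanishes below $\tau$ and satisfies $x*\overline H=G$.

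Beyond age $\tau$ the residual lifetime is exponential. Hence
\[
\gamma\,\E[1-e^{-\lambda\vartheta(L)}]=\E G(L)=\E\int_0^Lx(a)\overline H(L-a)\,da=\|x\|\,\E[1-e^{-\lambda\vartheta(L)}],
\]
which shows that $\|x\|=\gamma$.

For $\omega'=(t',\ell')$, put $z(\omega,\omega')=x(\omega,\omega')$ if $d(\omega)\le0$ and $d(\omega)<t'+\vartheta(\ell')$, and $z=0$ otherwise. A type $(t,\ell)$ with $t\le0$ has inflow $\gamma(1-e^{-\lambda\min\{\vartheta(\ell),-t\}})\le\alpha$. If it dies by time $0$, its outflow is $(x*\overline H)(\ell)=G(\ell)$, which equals the inflow. Otherwise it has no outflow. A cut of level $1$ has $q=1$ a.e.\ on $\Omega_0$, so Lemma~\ref{lem:flow} gives
\[
C(1)\ge\E\int_0^L\gamma\big(1-e^{-\lambda\min\{\vartheta(L),b\}}\big)\,db .
\]
Letting $N\to\infty$ completes the proof of (a).

(b) For the upper bound, let $u\ge0$ be continuous with $u^2f\le\bF$. Assume that its support is a compact subset of $\{a>0:\bF(a)>0\}$ that avoids the discontinuities of $f$. For small $\eta>0$ consider the cut
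\[
p(t,\ell)=\one\{0<t\le T\},\qquad q(t,\ell)=\one\{\eta u(\ell)-\ell<t\le T\}.
\]
Its level at time $T$ tends to $1$ as $T\to\infty$. Its weight is at most
\[
\alpha\big(1-\eta\,\E u(L)\big)+\int_0^\infty x(a)\int_a^\infty\big(a-\ell+\eta u(\ell)\big)^+f(\ell)\,d\ell\,da .
\]
The inner integral vanishes unless $a$ is within $O(\eta)$ of the support of $u$. There it equals $\frac12\eta^2(u(a)^2f(a)+o(1))$ uniformly, and $\bF$ is bounded below. So the second term is at most $\frac12\gamma\eta^2(1+o(1))$ for every admissible $x$. By Lemma~\ref{lem:lip}, the choice $\eta=\alpha\,\E u(L)/\gamma$ gives
\[
C(1)\le\alpha-\frac{\alpha^2}{2\gamma}\big((\E u(L))^2+o(1)\big).
\]
Truncating $\sqrt{\bF/f}$ and multiplying by a cutoff brings $\E u(L)$ arbitrarily close to $\Phi$.

For the lower bound, let $y$ be uniformly continuous and bounded, with $\inf y>0$ and $\int y\bF=1$. Put $x=\gamma y$. Call a type \emph{good} if its lifetime exceeds $\ell_0=2\alpha/(\gamma\inf y)$. Let $\pi=\bF(\ell_0)$, which tends to $1$. For large $\gamma$ and $\ell>\ell_0$, there is $s(\ell)\le\ell_0$ with
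\[
\pi\int_{\ell-s(\ell)}^\ell x(a)\,da=\alpha .
\]
Put $z(\omega,\omega')=x(\omega,\omega')$ if both types are good and $d(\omega)-s(\ell)<t'\le0$, and $z=0$ otherwise. Every good type born by time $0$ has inflow $\alpha$. Its outflow is at most $\alpha$, with equality if it dies by time $0$. By Lemma~\ref{lem:flow},
\[
C(1)\ge\E\Big[\one_{L>\ell_0}\Big(\alpha L-\pi\int_{L-s(L)}^L(L-a)x(a)\,da\Big)\Big]
=\alpha-\frac{\alpha^2}{2\gamma}\Big(\E\frac1{y(L)}+o(1)\Big).
\]
Here we used that $\E[L\one_{L\le\ell_0}]=o(1/\gamma)$, and that $s(\ell)\sim\alpha/(\gamma y(\ell))$ uniformly in $\ell$.

It remains to choose $y$. Let $y_N$ be $\sqrt{f/\bF}$ truncated to $[1/N,N]$, with $y_N=1$ where $\bF=0$. By dominated convergence, $\int y_N\bF$ and $\int f/y_N$ both tend to $\Phi$. Approximate $y_N$ in $L^1((f+\bF)\,da)$ by uniformly continuous functions with values in $[1/N,N]$, and normalize. This makes $\E[1/y(L)]$ arbitrarily close to $\Phi^2$.

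\end{document}
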